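\documentclass[letterpaper, 10 pt, journal, twoside]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{algcompatible}
\usepackage{algorithm}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Reg}{\texttt{R}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\ru}{\overline{r}}
\newcommand{\rd}{\underline{r}}
\newcommand{\some}{\mathrm{some}}
\newcommand{\all}{\mathrm{all}}

\title{The Price of Causality in Distributed Online\\ Demand Response of Commercial Buildings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the cost of not knowing the future when a fleet of buildings tracks a regulation signal under power and comfort limits. The benchmark is the centralized dispatch computed in hindsight. The price of causality is the smallest factor by which the limits must be enlarged for an online controller to have no dynamic regret on any signal. We show that it is bounded independently of the number of buildings, the time horizon, and the spread of the buildings' timescales. It is governed by the largest ratio $\kappa$ between a building's two power limits: in the worst case it is $O(\log\kappa\log\log\kappa)$ and $\Omega(\log\kappa/\log\log\kappa)$. For symmetric limits, an explicit controller that needs no real-time communication between buildings achieves a factor of $12$. For symmetric lossless loads, the price lies between $2$ and $3.65$.
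\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{ommercial} buildings can supply fast demand response (DR), such as frequency regulation, by modulating their air handler fans~\cite{callaway2011,hao2014}. The service is limited in two ways. The fan bounds the power that a building can add or shed, and the comfort of the occupants bounds the energy that it can store as heat. An aggregator must share the regulation signal among buildings with very different limits, and must do so before it knows how the signal will continue.

Lesage-Landry and Callaway~\cite{lesage2020} sought a scalable, distributed online controller that is guaranteed to perform like the centralized optimum. Their model has power limits but no thermal state, so their benchmark splits into one problem per round. With comfort limits it no longer splits. A clairvoyant dispatcher can move energy between buildings to prepare for a request that an online controller cannot anticipate.

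In this work, we determine how much this foresight is worth. We let the online controller use the buildings' limits multiplied by a factor, and ask that its total tracking error never exceed the clairvoyant's. The factor required does not grow with the size of the fleet or with the horizon. It grows only with the asymmetry between upward and downward power limits, and we identify this growth up to doubly logarithmic factors.

\paragraph*{Related work}

Li \emph{et al.}~\cite{li2019} defined the price of causality as the ratio between the costs of the resources needed to cover a set of signals with causal and with clairvoyant dispatch. They computed it in special cases, and found values up to $1.33$ in an example with two batteries. Foresight has no value for minimizing unserved energy when stores only discharge~\cite{cruise2018,evans2020}, and in some further cases~\cite{zachary2020}. When both directions are requested, the states that prepare a fleet to charge and to discharge conflict~\cite{madjidian2016}.

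Virtual battery models describe flexible loads by power and energy limits~\cite{hao2015,hughes2016}. Sufficient conditions for real-time tracking are given in~\cite{hao2015,elsaadany2026}. The signals that a lossless fleet can track in hindsight form a generalized polymatroid~\cite{mukhi2025}. Lyapunov optimization bounds the average suboptimality of heterogeneous storage under stochastic inputs~\cite{gupta2016}. To our knowledge, no earlier result bounds the price of causality uniformly over heterogeneous fleets that both charge and discharge.

We borrow several ideas. Comparison with a smaller offline system is resource augmentation~\cite{kalyan2000}. Assigning frequency bands to classes of loads was proposed in~\cite{barooah2015}, and we describe signals by window bounds as in~\cite{cruz1991}. Without causality, splitting such signals at a constant loss is an instance of $K$-divisibility~\cite{brudnyi1991}. We average over shifted geometric grids as in~\cite{goemans1998}, round fleets by grouping as in~\cite{vega1981}, and compare online and offline states across cuts as in~\cite{anshelevich2008}.

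Our contributions are the following:
\begin{itemize}
\item We prove that a factor $O(\log\kappa\log\log\kappa)$ gives nonpositive dynamic regret for every fleet of asymmetry $\kappa$ and every signal (Theorem~\ref{thm:general} and Corollary~\ref{cor:main}). A factor $\Omega(\log\kappa/\log\log\kappa)$ is necessary even for sublinear regret (Theorem~\ref{thm:lower}).
\item For symmetric limits, we give an explicit distributed controller with a universal factor (Theorem~\ref{thm:ladder}). Each building computes its own adjustment from the broadcast setpoint and never reports its state.
\end{itemize}

\section{Preliminaries}

This section sets out the building model and the performance measure.

\paragraph*{Notation}
Time is divided into rounds $t=1,\ldots,T$. A fleet consists of buildings $i=1,\ldots,n$. For a vector $v\in\RR^n$ and a set $S$ of buildings, we write $v(S)=\sum_{i\in S}v_i$, and $S^c$ for the complement of $S$.

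In round $t$, building $i$ changes its nominal consumption by $a_{i,t}$. Its stored thermal energy follows the first-order model~\cite{hao2015,hughes2016}
\begin{equation}
x_{i,t}=\lambda_i x_{i,t-1}+a_{i,t},\qquad x_{i,0}=0,
\label{eq:dyn}
\end{equation}
where $\lambda_i\in[0,1]$. It has a charge rate $\ru_i>0$, a discharge rate $\rd_i>0$, and a capacity $C_i>0$. A dispatch is \emph{$(\alpha,\beta)$-admissible} if, for all $i$ and $t$,
\begin{equation}
-\alpha\rd_i\le a_{i,t}\le\alpha\ru_i,\qquad |x_{i,t}|\le\beta C_i.
\end{equation}
A signal $y\in\RR^T$ is \emph{trackable} if $y_t=\sum_i a_{i,t}$ for all $t$ for some $(1,1)$-admissible dispatch. Let $\TT$ be the set of trackable signals. The \emph{asymmetry} of the fleet is
\[
\kappa=\max_i\max\{\ru_i/\rd_i,\ \rd_i/\ru_i\}.
\]
A building with $\lambda_i=1$ is \emph{lossless}, and we call it a \emph{unit}.

\paragraph*{Background}
We work under three assumptions.

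\begin{assumption}
The parameters of the buildings are constant and known, and so is $T$.
\end{assumption}

None of our upper bounds on $\alpha$ and $\beta$ depends on $T$.

\begin{assumption}
\label{ass:hold}
For all $i$, $(1-\lambda_i)C_i\le\min\{\ru_i,\rd_i\}$.
\end{assumption}

That is, each building has enough power to stay at either edge of its comfort band. This is automatic for units. When $\kappa=1$ it can be enforced by removing the unreachable part of the band.

\begin{assumption}
\label{ass:broadcast}
The setpoint $s_t\in\RR$ is broadcast at the start of round $t$.
\end{assumption}

The setpoints are arbitrary. Corollary~\ref{cor:delay} treats setpoints that arrive only after the decision.

An \emph{$(\alpha,\beta)$-controller} computes the adjustments of round $t$ from $s_1,\ldots,s_t$ and is $(\alpha,\beta)$-admissible on every signal. Its dynamic regret is
\begin{equation}
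\Reg_T=\sum_{t=1}^T\Big|s_t-\sum_{i=1}^n a_{i,t}\Big|-\min_{y\in\TT}\sum_{t=1}^T|s_t-y_t|.
\end{equation}
A controller with $\Reg_T\le0$ follows every trackable signal exactly.

\begin{definition}
The price of causality $\Gamma(\kappa)$ is the infimum of the $\gamma$ such that, for every $T$, every fleet of asymmetry at most $\kappa$ has a $(\gamma,\gamma)$-controller with $\Reg_T\le0$ on all signals. We write $\Gamma_0(\kappa)$ for the same quantity over lossless fleets.
\end{definition}

By scaling, such a controller can equally respect the true limits and compete with a clairvoyant whose limits are divided by $\gamma$.

\section{Online dispatch}
\label{sec:dispatch}

All fleets in this section are lossless. Our controllers first decide how much of the setpoint to accept, and then dispatch the accepted signal exactly. Given a nonempty compact convex set $\mathcal{S}\subset\RR^T$, the \emph{filter for $\mathcal{S}$} accepts the point $z_t$ closest to $s_t$ in the interval
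\[
\{y_t:\ y\in\mathcal{S},\ y_\tau=z_\tau\text{ for all }\tau<t\}.
\]
For a nondecreasing function $\omega$ with $\omega(0)=0$, the \emph{window class} $\WW(\omega)$ is the set of signals whose sum over any $w$ consecutive rounds is at most $\omega(w)$ in absolute value.

Algorithm~\ref{alg:ladder}, which we call \texttt{LADDER}, handles symmetric limits $\ru_i=\rd_i=r_i$. Sort the units by nonincreasing \emph{duration} $C_i/r_i$. Lay them out in this order on $(0,R]$, where $R=\sum_i r_i$, so that unit $i$ occupies an interval $I_i$ of length $r_i$. Let $\theta(\rho)=C_i/r_i$ on $I_i$, and $\theta(\rho)=0$ for $\rho>R$.

Fix $q>1$ and an integer $m\ge1$, and let $h=q^{1/m}$. Define $\rho_j=r_1h^{j-1}$ for $j\ge1$ and $\rho_j=0$ for $j\le0$. Let $J$ be the first index with $\rho_{J-m+1}\ge R$, and let
\begin{equation}
D_j=\int_{\rho_j}^\infty\theta(\rho)\,d\rho,\qquad
\omega(w)=\min_{j\le J}\,(\rho_jw+2D_j).
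\label{eq:omega}
\end{equation}
We call $(\rho_{k-1},\rho_k]$ slice $k$. For $1\le j\le J$, let $\pi_{ij}$ be the fraction of slice $\max\{1,j-m\}$ that lies in $I_i$. These slices lie in $(0,R]$, so $\sum_i\pi_{ij}=1$.

\begin{algorithm}[h]
\begin{algorithmic}[1]
\STATEx \textbf{Parameters:} $m$, $\rho_j$, $D_j$, $\pi_{ij}$.
\STATE Set $X_0=0$, and $Y_{j,t}=0$ whenever $j\le0$ or $t=0$.
\FOR{$t=1,2,\ldots,T$}
\STATE Get $z_t$ from the filter for $\WW(\omega)$. Set $X_t=X_{t-1}+z_t$.
\STATE For $j=1,\ldots,J$, let $Y_{j,t}$ be the point closest to $X_t$ with
\begin{align*}
|Y_{j,t}-Y_{j,t-1}|&\le\rho_j,\\
|Y_{j,t}-Y_{j-m,t}|&\le2(D_{j-m}-D_j).
\end{align*}
\STATE Move unit $i$ to $x_{i,t}=\frac1m\sum_{j=1}^J\pi_{ij}(Y_{j,t}-Y_{j-m,t})$.
\ENDFOR
\end{algorithmic}
\caption{\texttt{LADDER}}
\label{alg:ladder}
\end{algorithm}

The two constraints on $Y_{j,t}$ are compatible, since $Y_{j,t-1}+Y_{j-m,t}-Y_{j-m,t-1}$ satisfies both.

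\subsection{Technical lemmas}

The analysis rests on three lemmas, proved in the Appendix. The first shows that foresight does not help in deciding what to accept. It is a form of the greedy property of generalized polymatroids.

\begin{lemma}
\label{lem:filter}
Let $\mathcal{S}$ be a window class or the trackable set of a lossless fleet. The output $z$ of the filter minimizes $\sum_t|s_t-y_t|$ over $y\in\mathcal{S}$.
\end{lemma}

The other two lemmas concern asymmetric fleets. Let
\[
K=\lceil\log_2\kappa\rceil,\qquad \Lambda=2K+1,\qquad \mu=\lceil\log_2 (2\Lambda)\rceil.
\]
Unit $l$ \emph{dominates} unit $i$ if $C_l\ge2^\mu C_i$ and $\min\{\ru_l,\rd_l\}\ge2^\mu\max\{\ru_i,\rd_i\}$.

\begin{definition}
A lossless fleet is \emph{regular} if:
(a) all rates and capacities are integer powers of two, and the asymmetry is at most $2^K$;
(b) at most $\Lambda$ units share a charge rate, at most $\Lambda$ share a discharge rate, and at most $\Lambda$ share a capacity;
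(c) no unit dominates another.
\end{definition}

A fleet $\mathcal{B}$ \emph{covers} a fleet $\mathcal{A}$ if each unit of $\mathcal{A}$ can be split into fractions, and the fractions assigned to units of $\mathcal{B}$, so that no unit of $\mathcal{B}$ is assigned more than its charge rate, discharge rate or capacity. Forwarding adjustments in these fixed fractions turns an $(\alpha,\beta)$-admissible dispatch of $\mathcal{A}$ into one of $\mathcal{B}$ with the same total in every round. Covering is transitive. We write $c\mathcal{A}$ for $\mathcal{A}$ with all limits multiplied by $c$.

\begin{lemma}
\label{lem:regular}
Every lossless fleet $\mathcal{A}$ of asymmetry at most $\kappa$ is covered by a regular fleet that is itself covered by $64\mathcal{A}$.
\end{lemma}

In a regular fleet, a \emph{charge port} is the set of all units with a given charge rate, and a \emph{discharge port} is defined likewise. List the nonempty ports of both kinds as $P_1,P_2,\ldots$, with rates $\varrho_1\ge\varrho_2\ge\cdots$. At most two ports have the same rate. Hence the indices of the two ports of any unit differ by at most $\Lambda$.

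Let $f$ be a function on sets of units. Define
\[
\Omega_f=\{e\in\RR^n:\ e(S)\le f(S)\text{ for all }S\},\quad \eta=\tfrac14\min_iC_i.
\]
We will keep the difference between the online and the clairvoyant states in $\Omega_f$. The clairvoyant state is unknown, so we must protect every constraint that might be nearly tight. A nonempty proper set $S$ is \emph{critical at $x\in\RR^n$} if there is a $y\in\RR^n$ with $|y_i|\le C_i$ for all $i$ such that
\[
x-y\in\Omega_f,\qquad (x-y)(S)\ge f(S)-\eta.
\]
The next lemma is the main step. It gives a small $f$ whose critical sets make compatible demands on the ports.

\begin{lemma}
\label{lem:critical}
For a regular fleet, there is an $f\ge0$ with $f(\emptyset)=0$, $f(S)=f(S^c)$ and $f(\{i\})\le352\mu\Lambda C_i$ that has the following property. At every $x$, one can choose representatives $i_p\in P_p$ such that, for all critical sets $S$ and $S'$:
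\begin{enumerate}
\item[(i)] if a discharge port $P_p$ meets $S$, then $i_p\in S$, and if a charge port $P_p$ meets $S^c$, then $i_p\in S^c$;
\item[(ii)] if $|p-p'|\le2\Lambda+1$, then $i_p\in S\setminus S'$ and $i_{p'}\in S'\setminus S$ do not both hold.
\end{enumerate}
\end{lemma}

\subsection{Regret analysis}

We treat symmetric fleets, then arbitrary ones, and then prove the lower bounds.

\begin{theorem}[Symmetric limits]
\label{thm:ladder}
Let $\sigma=m(1-q^{-1/m})$. For a lossless fleet with $\kappa=1$, \texttt{LADDER} is an $(\alpha,\beta)$-controller with
\[
\alpha=\frac{q+1}{\sigma},\qquad\beta=\frac{2(q-1)}{\sigma}.
\]
Its error is at most $\sum_t|s_t-y_t|$ for every $y\in\WW(\omega^\star)$, where $\omega^\star(w)=\sum_i\min\{r_iw,2C_i\}$. In particular, $\Reg_T\le0$.
\end{theorem}

\begin{IEEEproof}
We have $\omega^\star(w)=\int_0^\infty\min\{w,2\theta(\rho)\}d\rho\le\omega(w)$, so $\TT\subseteq\WW(\omega^\star)\subseteq\WW(\omega)$. By Lemma~\ref{lem:filter}, it suffices to show that $z$ is dispatched exactly and admissibly.

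For $j\le J$, let $\omega_j(w)=\min_{k\le j}(\rho_kw+2D_k-2D_j)$. We claim that
\begin{equation}
Y_{j,t}\ge\min_{0\le u\le t}\big(X_u+\omega_j(t-u)\big).
\label{eq:ladder}
\end{equation}
If $j\le0$ or $t=0$, take $u=0$. If $Y_{j,t}\ge X_t$, take $u=t$. Otherwise $Y_{j,t}$ is the right end of its feasible interval, so it equals $Y_{j,t-1}+\rho_j$ or $Y_{j-m,t}+2(D_{j-m}-D_j)$. The claim then follows by induction from
\[
\omega_j(w+1)\le\omega_j(w)+\rho_j,\quad \omega_j\le\omega_{j-m}+2(D_{j-m}-D_j).
\]
For $j>J-m$ we have $D_j=0$ and $\omega_j\ge\omega$. Since $z\in\WW(\omega)$, \eqref{eq:ladder} gives $Y_{j,t}\ge X_t$. The reverse inequality follows by symmetry. Telescoping gives $\sum_ix_{i,t}=\frac1m\sum_{j>J-m}Y_{j,t}=X_t$.

It remains to check the limits. Slice $k\ge2$ has length $\sigma\rho_k/m$ and carries at most the one term $(Y_{k+m,t}-Y_{k,t})/m$. This term changes by at most $(q+1)\rho_k/m$ per round. Its magnitude is at most $2(q-1)\rho_k\theta(\rho_k)/m$, and every unit that meets the slice has duration at least $\theta(\rho_k)$. Per unit length of its overlap with the slice, unit $i$ therefore receives power at most $\alpha$ and energy at most $\beta C_i/r_i$.

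Slice $1$ is $I_1$ and carries the terms with $j\le m+1$. Their total power is at most $\frac1m(\rho_1+\sum_{j=1}^{m+1}\rho_j)\le\alpha r_1$. Their total energy is at most $\frac2m\theta(\rho_1)\sum_{j=2}^{m+1}\rho_j=\beta C_1$.
\end{IEEEproof}

The choice $q=3$, $m=6$ gives $\sigma>1$ and $\alpha=\beta<4$. As $m\to\infty$, this factor tends to $4/\ln3<3.65$. With $m=1$ we get $\beta=2q$, which approaches $2$ as $q\to1$.

Running \texttt{LADDER} with $r_i=\max\{\ru_i,\rd_i\}$ gives a $(4\kappa,4)$-controller for any lossless fleet. The next theorem improves the dependence on $\kappa$ exponentially.

\begin{theorem}[Arbitrary limits]
\label{thm:general}
Every lossless fleet of asymmetry at most $\kappa$ has an $(\alpha,\beta)$-controller with $\Reg_T\le0$, where $\alpha=O(\Lambda)$ and $\beta=O(\mu\Lambda)$. The implied constants are absolute.
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{lem:regular}, we may assume that the fleet is regular, at the cost of a factor $64$. By Lemma~\ref{lem:filter}, it suffices to dispatch a trackable signal $z$ exactly. We first show that at any state $x$ there is an adjustment vector $a$ with total $z_t$, with $-10\Lambda\rd_i\le a_i\le10\Lambda\ru_i$, and with
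\begin{equation}
a(S)\le\max\{-\rd(S),\ z_t-\ru(S^c)\}\quad\text{for all critical }S.
\label{eq:target}
\end{equation}
We assume $z_t\ge0$. The other case follows by changing signs, exchanging the two kinds of ports and complementing the sets. This preserves \eqref{eq:target} and properties (i) and (ii) of Lemma~\ref{lem:critical}.

Let $\FF_p$ be the family of critical sets that contain $i_p$. By (ii), these families are nested within any window of indices $W_p=\{\max\{1,p-2\Lambda-1\},\ldots,p\}$. Within a window, we call a port \emph{higher} if its family is larger.

A port is \emph{open for $S$} if it is a discharge port that meets $S$ or a charge port that meets $S^c$. Every unit has at least one open port, and both kinds of open ports exist. Let $p(S)$ be the later of the first open charge port and the first open discharge port. Regularity gives
\begin{equation}
2\Lambda\varrho_{p(S)}\ge
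\begin{cases}
\rd(S)&\text{if }P_{p(S)}\text{ is a discharge port},\\
\ru(S^c)&\text{if }P_{p(S)}\text{ is a charge port}.
\end{cases}
\label{eq:head}
\end{equation}
For $p=p(S)$, the window $W_p$ contains open ports of both kinds. This is clear if $p\le\Lambda+1$. Otherwise, take a unit in $P_{p-\Lambda-1}$. Both of its ports lie in $W_p$ and precede $p$. One of them is open, and it cannot be of the same kind as $P_p$.

We build $a$ from transfers and a routing of $z_t$. For each index $p$ that equals $p(S)$ for some critical $S$, transfer $2\Lambda\varrho_p$ from the representative of the highest discharge port in $W_p$ to that of the lowest charge port in $W_p$. By (i), this transfer leaves every critical $S$ with $p(S)=p$. Its source is therefore higher than its destination, so it enters no critical set.

Next, route $z_t$ to the representatives of the charge ports among $P_1,\ldots,P_{\Lambda+1}$. Fill these ports from lowest to highest, giving port $p$ at most $2\Lambda\varrho_p$. All of $z_t$ is placed, because the first charge port is among them and its allowance is at least $\sum_i\ru_i\ge z_t$.

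Unit $i$ receives only transfers with $\varrho_p\le\ru_i$. These sum to at most $8\Lambda\ru_i$, and the routing adds at most $2\Lambda\ru_i$. Its outflow is at most $8\Lambda\rd_i$ in the same way.

We now check~\eqref{eq:target}. If $P_{p(S)}$ is a charge port, \eqref{eq:head} gives $a(S)\le z_t-\ru(S^c)$. Otherwise, the transfers remove at least $\rd(S)$ from $S$, and the first open port is a charge port. Its index is at most $\Lambda+1$, because a unit of $P_1$ has an open port. Its allowance is at least $\ru(S^c)$. By (i), its representative is outside $S$, so it is filled before any port whose representative is in $S$. The routing thus puts at most $\max\{0,z_t-\ru(S^c)\}$ into $S$, and \eqref{eq:target} follows.

The controller divides each round into $H$ virtual substeps, where $H\ge(10\Lambda+1)\sum_i(\ru_i+\rd_i)/\eta$. In each substep it computes $a$ at the current $x$ and adds $a/H$ to $x$. It implements the average of these vectors.

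Fix a $(1,1)$-admissible dispatch $a^\star$ of $z$, and interpolate its states $x^\star$ linearly over the substeps. The vector $e=x-x^\star$ has zero sum and starts at $0\in\Omega_f$. Suppose that $e\in\Omega_f$ before a substep, and let $S$ be a nonempty proper set. If $S$ is not critical, then $e(S)<f(S)-\eta$, and $e(S)$ changes by at most $\eta$. If $S$ is critical, then $e(S)$ does not increase, because $a^\star_t(S)$ is at least the right side of~\eqref{eq:target}. Hence $e$ stays in $\Omega_f$. Taking $S=\{i\}$ and its complement gives $|x_i|\le(352\mu\Lambda+1)C_i$.
\end{IEEEproof}

This controller depends only on the fleet's parameters and the broadcast signal. We do not claim that it is computationally efficient.

\begin{theorem}[Lower bounds]
\label{thm:lower}
In each of the following cases there is a lossless fleet on which every $(\alpha,\beta)$-controller has $\Reg_T=\Omega(T)$ for some trackable signal:
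\begin{enumerate}
\item[(a)] $\kappa=1$, $\alpha$ is arbitrary, and $\beta<2$;
\item[(b)] $\alpha=\beta=\gamma$ is a positive integer and $\kappa=(25\gamma)^{12\gamma+2}$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
We construct the signal against the controller, together with a hidden dispatch that tracks it.

(a) Take two symmetric units of capacity $1$, with rates $2$ and $1/H$, where $H>\alpha/(2-\beta)$ is an integer. Request zero for $H$ rounds. Let $\xi\in\{-1,1\}$ be the sign of the first unit's online state, with either sign allowed at zero. Request $2\xi$ once, and then $-2\xi/H$ for $H$ rounds. The hidden states move from $(0,0)$ to $(-\xi,\xi)$, then to $(\xi,\xi)$, and back to $(0,0)$. The controller misses the pulse by at least $2-\beta-\alpha/H>0$. Repeating the cycle proves (a).

(b) Let $Q=25\gamma$ and $k=6\gamma$. Unit $0$ has both rates and its capacity equal to $1$. For $j=1,\ldots,k$, let
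\[
C_j=Q^{k+1-j},\qquad \ru_j=1/C_j,\qquad \rd_j=Q^{-2k-3}.
\]
The asymmetry is $Q^{2k+2}$.

An \emph{excursion} runs through stages $1,2,\ldots,k$. Stage $j$ requests $1$ for one round and then zero for $C_j$ rounds. We abort the excursion after stage $j$ if the positive adjustments of unit $j$ since the excursion began sum to at least $1/4$. Whether aborted or not, an excursion ends with one round that requests $-1$. An \emph{epoch} repeats excursions until one is not aborted.

In the first $Q^{2k+2}$ rounds of an epoch, unit $j\ge1$ discharges at most $1$. Its positive adjustments thus sum to at most $2\gamma C_j+1\le3\gamma C_j$. At most $12\gamma C_j$ excursions are aborted at stage $j$, and fewer than $Q^{k+1}$ are aborted in all. Each excursion lasts at most $Q^{k+1}$ rounds, so the epoch ends within these $Q^{2k+2}$ rounds.

The hidden dispatch starts the epoch at zero and puts each positive pulse into unit $0$. If stage $j$ is not the last of its excursion, it moves the pulse to unit $j$ during that stage. Otherwise it keeps the pulse for the closing request. Unit $k$ receives nothing, and unit $j<k$ receives at most $1+\sum_{l>j}12\gamma C_l\le25\gamma C_{j+1}=C_j$. This dispatch is $(1,1)$-admissible.

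The stages of the last excursion request a total of $k$. Online, unit $0$ absorbs at most $2\gamma$. Unit $j$ absorbs less than $1/4$ up to the end of stage $j$. The later stages last at most $4C_j/Q$ rounds, in which it absorbs at most $4\gamma/Q<1/4$. The error is therefore at least $k-2\gamma-k/2=\gamma$.

Finally, we discharge the hidden units to zero and request the corresponding total, which takes at most $Q^{3k+3}$ rounds. Repeating the epoch proves (b).
\end{IEEEproof}

Randomization does not help. The expected dispatch of a randomized controller defines a deterministic controller with the same limits and, by convexity, no larger error.

\section{Distributed online demand response}

We now return to buildings that dissipate heat.

\subsection{Formulation}

Each building is represented by two virtual units and implements the sum of their adjustments. This yields our main result.

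\begin{corollary}[Price of causality]
\label{cor:main}
There are absolute constants $c_1,c_2>0$ such that, for all $\kappa\ge16$,
\[
c_1\frac{\log\kappa}{\log\log\kappa}\le\Gamma_0(\kappa)\le\Gamma(\kappa)\le c_2\log\kappa\,\log\log\kappa.
\]
Moreover, $2\le\Gamma_0(1)\le4/\ln3$, and every fleet with $\kappa=1$ has a $(4,12)$-controller with $\Reg_T\le0$.
\end{corollary}

\begin{IEEEproof}
The statements on $\Gamma_0$ follow from Theorems~\ref{thm:ladder}--\ref{thm:lower}. Let $g_i=(1-\lambda_i)C_i$. The first virtual unit of building $i$ has capacity $C_i$, and we choose its rates below. The second has both rates equal to $g_i$ and capacity $g_iT$. Units with zero rates are omitted.

Suppose the virtual dispatch is $(\alpha,\beta)$-admissible, and let $x'_{i,t}$ be the state of the first unit. By~\eqref{eq:dyn}, this unit contributes
\[
x'_{i,t}-(1-\lambda_i)\sum_{\tau<t}\lambda_i^{t-1-\tau}x'_{i,\tau}
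\]
to $x_{i,t}$, which is at most $2\beta C_i$ in magnitude. The second unit, if present, contributes at most $\alpha g_i/(1-\lambda_i)=\alpha C_i$. Hence $|x_{i,t}|\le(2\beta+\alpha)C_i$.

In general, give the first unit the rates $2\ru_i$ and $2\rd_i$. Any $(1,1)$-admissible dispatch of the building splits as
\begin{equation}
a_{i,t}=(x_{i,t}-x_{i,t-1})+(1-\lambda_i)x_{i,t-1}.
\label{eq:split}
\end{equation}
By Assumption~\ref{ass:hold}, the two terms are admissible for the two units. The virtual fleet therefore tracks all of $\TT$. Theorem~\ref{thm:general} then gives the buildings a $(3\alpha,2\beta+\alpha)$-controller with $\Reg_T\le0$.

If $\kappa=1$, give the first unit the rate $r_i-g_i$ instead. By~\eqref{eq:split}, the building's adjustments over $w$ rounds sum in magnitude to at most
\[
\min\{r_iw,\,2C_i+g_iw\}=g_iw+\min\{(r_i-g_i)w,\,2C_i\}.
\]
Thus $\TT$ lies in the class $\WW(\omega^\star)$ of the virtual fleet. Theorem~\ref{thm:ladder} applies with $\alpha=\beta=4$, and the two virtual rates sum to $r_i$.
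\end{IEEEproof}

The upper bounds carry over to the procurement problem of~\cite{li2019} for resources described by our model. If some quantities of these resources cover a set of signals in hindsight, then $\gamma$ times these quantities cover it causally, for any $\gamma>\Gamma(\kappa)$. The ratio of optimal costs is thus at most $\Gamma(\kappa)$, whatever the nonnegative prices and the set of signals.

In the protocol of~\cite{lesage2020}, each decision precedes the observation of its round. This adds only the path length of the setpoint to the regret.

\begin{corollary}[Delayed setpoints]
\label{cor:delay}
If $s_t$ is revealed after round $t$, then the controllers above can be run with the same limits and with $\Reg_T\le V_T=\sum_{t=1}^T|s_t-s_{t-1}|$, where $s_0=0$.
\end{corollary}

\begin{IEEEproof}
Idle in the first round, and then implement each decision one round late. The states are delayed copies of admissible ones. With $z_0=0$, the error is $\sum_t|s_t-z_{t-1}|\le V_T+\sum_t|s_t-z_t|$.
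\end{IEEEproof}

To run \texttt{LADDER}, a building needs the grid, the aggregates $D_j$, and the positions of its own intervals. These are computed once, before the service starts. A prefix that satisfies the window bounds can be extended by zeros, so the filter only clips $X_t$ to an interval with upper end
\[
\min_{0\le j\le J}\Big(2D_j+\min_{u<t}\big(X_u+\rho_j(t-u)\big)\Big)
\]
and a symmetric lower end. The inner minima can be updated recursively. For fixed $q$ and $m$, a round takes $O(J)=O(1+\log(R/r_1))$ operations per building and requires no messages other than the setpoint.

\subsection{Example}

Both controllers exchange energy between buildings even when the setpoint is zero. The per-round optimum of~\cite{lesage2020} idles in that case, as does dispatch in fixed shares. No choice of $(\alpha,\beta)$ gives such a rule our guarantee.

To see this, let $H\ge2\alpha$ be an integer. Take one symmetric unit with rate and capacity $H$, and another with rate $1$ and capacity $T$. Request $H$ once every $H+1$ rounds, and zero otherwise. The signal is trackable, because the first unit can absorb each pulse and pass it to the second. Under an idling rule, the first unit absorbs at most $\beta H$ in total and the second at most $\alpha$ per pulse. The error is at least $\frac H2\lfloor T/(H+1)\rfloor-\beta H$. \texttt{LADDER} with $\alpha=\beta=4$ has no error.

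\section{Conclusion}

We have shown that online DR can match the centralized dispatch computed in hindsight with a margin that is independent of the fleet size and the horizon. The margin is a universal constant for symmetric power limits and is $(\log\kappa)^{1+o(1)}$ in the worst case as the asymmetry grows. A factor of order $(\log\log\kappa)^2$ separates our bounds, and the exact symmetric constant is open. Our model has constant limits, no disturbances, and states that start at the centre of the comfort band. Our regret measures tracking error and does not include the quadratic effort cost of~\cite{lesage2020}.

\appendix

\subsection{Proof of Lemma~\ref{lem:filter}}

We first prove an exchange property. Let $y,z\in\mathcal{S}$ agree before round $t$, with $y_t<z_t$. Then, for all small $\delta>0$, we can raise $y_t$ by $\delta$, lower at most one later coordinate by $\delta$, and stay in $\mathcal{S}$. The case $y_t>z_t$ is symmetric.

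For a trackable set, view a dispatch as a flow. Node $\tau$ has supply $y_\tau$ and sends $a_{i,\tau}$ to node $(i,\tau)$. That node sends $x_{i,\tau}$ to $(i,\tau+1)$, or to a common sink if $\tau=T$. Admissibility bounds each arc separately. The difference between flows for $z$ and $y$ decomposes into cycles and paths that follow its signs. One path starts at node $t$. It ends at a node $u>t$ or at the sink, since earlier supplies agree. Sending $\delta$ along this path gives the exchange.

For a window class, let $Y_0=0,Y_1,\ldots,Y_T$ be the partial sums of $y$. Call $(j,k)$ tight if $Y_j-Y_k=\omega(|j-k|)$. Let $u$ be the first index $u\ge t$ for which $(u,k)$ is tight for some $k<t$, or $u=T+1$ if there is none. We have $u>t$ because $z$ is feasible. We can add a small $\delta$ to $Y_t,\ldots,Y_{u-1}$ unless some $(j,l)$ with $t\le j<u\le l\le T$ is tight. In that case
\begin{align*}
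(Y_j-Y_k)+(Y_u-Y_l)&=\omega(u-k)+\omega(l-j)\\
&\ge\omega(j-k)+\omega(l-u).
\end{align*}
This forces $(j,k)$ to be tight, contrary to the choice of $u$.

Now let $z$ be the filter's output, and suppose it is not a minimizer. Choose a minimizer $y$ whose first disagreement $t$ with $z$ is as late as possible and, subject to this, with $|y_t-z_t|$ smallest. If $y_t<z_t$, then $s_t\ge z_t$ by the definition of the filter. The exchange lowers the error in round $t$ by $\delta$ and raises the remaining error by at most $\delta$. This contradicts the choice of $y$. The case $y_t>z_t$ is the same. \hfill\IEEEQEDhere

\subsection{Proof of Lemma~\ref{lem:regular}}

We use four steps. Each produces a fleet that covers the previous one and is covered by a multiple of it. The multiples are $2$, $4$, $4$ and $2$.

First, raise each discharge rate by a factor less than $2$ so that $\rd_i/\ru_i=2^c$ for an integer $c$ with $|c|\le K$. This gives at most $\Lambda$ families. We apply the next two steps to each family separately, keeping its ratio and writing $r_i=\ru_i$.

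Second, sort the family by nonincreasing $C_i/r_i$, and let $R_k=\sum_{i\le k}r_i$. Group the units by the value $b=\lfloor\log_2R_k\rfloor$. Replace a group whose first unit is $k$ by one unit of rate $2^{b+1}$ and capacity $2^{b+1}C_k/r_k$. This unit covers the group. Conversely, split it among the old units in proportion to the overlap of $(R_{i-1},R_i]$ with $(2^{b-1},2^b]$. Only units $i\le k$ are used, and these have $C_i/r_i\ge C_k/r_k$. The intervals for different $b$ are disjoint, so each old unit is assigned at most $4$ times its limits. The rates in the family are now distinct powers of two.

Third, sort the family by decreasing rate, and let $E_k=\sum_{i\le k}C_i$. Group the units by $b=\lfloor\log_2E_k\rfloor$. Replace a group whose first unit is $k$ by one unit of rate $2r_k$ and capacity $2^{b+1}$, which covers it. Conversely, split the new unit in proportion to the overlap of $(E_{i-1},E_i]$ with $(2^{b-1},2^b]$. Again only units $i\le k$ are used. Unit $i$ is assigned capacity at most $4C_i$ and rate at most $\sum_{k\ge i}2r_k\le4r_i$. Rates and capacities within each family are now distinct powers of two, so (a) and (b) hold.

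Fourth, domination is transitive and irreflexive. We can therefore assign each dominated unit to an undominated unit that dominates it. By (b), the units assigned to $l$ have total capacity at most $2\Lambda2^{-\mu}C_l\le C_l$, and the same holds for both rates. Deleting them and doubling all limits of the remaining units gives a regular fleet. \hfill\IEEEQEDhere

\subsection{Proof of Lemma~\ref{lem:critical}}

\paragraph*{Visible ports}
Unit $i$ has \emph{class} $\ell$ if $C_i=2^\ell$. For a port $P$ and any integer $\ell$, let $P^\ell$ be the set of its units of class at least $\ell$. The first $11\mu\Lambda$ ports in the list with $P^\ell\ne\emptyset$ are \emph{visible at $\ell$}. A port that is visible at $\ell$ is visible at every $\ell'>\ell$ with $P^{\ell'}\ne\emptyset$. We also have the following fact.

\smallskip
(V) \emph{If $|p-p'|\le2\Lambda+1$ and $\ell_0$ is the smallest class in $P_p\cup P_{p'}$, then both ports are visible at all $\ell\in[\ell_0-\mu,\ell_0]$.}
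\smallskip

To prove it, let $i$ be a unit of class $\ell_0$, say in $P_p$, and let $r=\min\{\ru_i,\rd_i\}$. We count the ports of rate at least $r$ that contain a unit of class at least $\ell_0-\mu$. Units with classes in $[\ell_0-\mu,\ell_0+\mu)$ occupy at most $4\mu\Lambda$ ports. A unit of larger class does not dominate $i$, so its rates are below $2^{2K+\mu}r$. Such units occupy at most $2(2K+\mu)$ ports of rate at least $r$. At most $2\Lambda+1$ further ports are needed to reach $P_{p'}$. The total is at most $11\mu\Lambda$, which proves (V).

\paragraph*{The function $f$}
For a nonempty set $G$ of units, let $\some_G(S)$ and $\all_G(S)$ be the indicators of $G\cap S\ne\emptyset$ and $G\subseteq S$. Let $\chi_G=\some_G-\all_G$.

The \emph{tests of class $\ell$} are the indicators of $i\in S$ for the units $i$ of class $\ell$, together with $\some_{P^\ell}$ and $\all_{P^\ell}$ for the ports visible at $\ell$. Counted with multiplicity, there are $M_\ell\le M=23\mu\Lambda$ tests. Let $N_\ell(S)$ be the number that equal $1$ at $S$.

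For each port and each class, fix a balanced binary tree whose leaves are the port's units of that class. Identify each node with its set of leaves. Let $\GG_\ell$ consist of the nodes of the trees of class $\ell$ and the sets $P^\ell$ for the ports visible at $\ell$. Define
\begin{multline*}
f(S)=\sum_{\ell\in\mathbb{Z}}2^\ell\Big[N_\ell(S)\big(M_\ell-N_\ell(S)\big)\\
+M\!\!\sum_{P\text{ visible at }\ell}\!\!\chi_{P^\ell}(S)+5\Lambda\sum_{G\in\GG_\ell}\chi_G(S)\Big].
\end{multline*}
The brackets are bounded and vanish for large $\ell$, so the sum converges. We have $f\ge0$ and $f(\emptyset)=0$. Since $N_\ell(S^c)=M_\ell-N_\ell(S)$, we also have $f(S)=f(S^c)$.

Only classes with $2^\ell\le C_i$ contribute to $f(\{i\})$, and $N_\ell(\{i\})\le5$. Unit $i$ lies in two ports and in at most $2\mu$ tree nodes other than leaves. Hence
\[
f(\{i\})\le2(7M+10\Lambda)C_i+10\mu\Lambda C_i\le352\mu\Lambda C_i.
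\]

\paragraph*{An uncrossing inequality}
Fix critical sets $S,S'$ and an integer $\ell_0$. Let $A_\ell$ count the tests of class $\ell$ that equal $1$ at $S$ and $0$ at $S'$, and let $B_\ell$ count those with the opposite values. Let $L\ge\ell_0$ be the smallest integer with $A_{L+1}B_{L+1}=0$. Exchanging $S$ and $S'$ if necessary, assume $A_{L+1}=0$.

Let $U$ be the set of units in $S\setminus S'$ of class at most $L$, and let $u_\ell$ count its units of class $\ell$. Then $u_\ell\le\min\{A_\ell,\Lambda\}$. Put $\hat S=S\setminus U$ and $\hat S'=S'\cup U$. Let $e=x-y$ and $e'=x-y'$ witness that $S$ and $S'$ are critical. Then
\begin{align}
f(S)+f(S')-2\eta&\le e(\hat S)+e'(\hat S')+e(U)-e'(U)\nonumber\\
&\le f(\hat S)+f(\hat S')+2C(U).
\label{eq:swap}
\end{align}

We compare the two sides class by class. The brackets with $\ell>L$ are unchanged. For $\ell\le L$ and $G\in\GG_\ell$, the part of $G$ above class $L$ is either empty or a set $P^{L+1}$ of a visible port. Its tests are no larger at $S$ than at $S'$, because $A_{L+1}=0$. On the rest of $G$, the sets $\hat S$ and $\hat S'$ agree with $S\cap S'$ and $S\cup S'$. It follows that, for $v=\some_G$ and for $v=\all_G$,
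\[
v(\hat S)\le\min\{v(S),v(S')\},\quad v(\hat S')\ge\max\{v(S),v(S')\}.
\]
The first inequality can be strict only for $\some_G$, and the second only for $\all_G$. Call a strict inequality a \emph{defect}, and let $d_\ell$ be the number of defects in $\GG_\ell$. Replacing $(S,S')$ by $(\hat S,\hat S')$ lowers $\chi_G(S)+\chi_G(S')$ by exactly the number of defects of $G$.

If no test of class $\ell$ has a defect, the replacement changes the two values of $N_\ell$ from $(c+A_\ell,c+B_\ell)$ to $(c,c+A_\ell+B_\ell)$ for some $c$. This lowers the sum of the quadratic terms by $2A_\ell B_\ell$. Each defect of a test alters this decrease by at most $M$, which the second term of the bracket offsets. Therefore \eqref{eq:swap} gives
\begin{equation}
\sum_{\ell\le L}2^\ell\big(2A_\ell B_\ell-2u_\ell+5\Lambda d_\ell\big)\le2\eta.
\label{eq:key}
\end{equation}
Every term is at least $-2\Lambda2^\ell$. A term with $A_\ell B_\ell>0$ is nonnegative, and by the choice of $L$ this includes all terms with $\ell>\ell_0$.

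\paragraph*{Property (i)}
Call $G\in\GG_\ell$ \emph{bad} for a pair of critical sets $S,S'$ if it meets both $S$ and $S'$ but not their intersection, or if the same holds for their complements. Suppose that a bad set exists. Take one, $G\in\GG_{\ell_0}$, with $\ell_0$ as large as possible. Then $2^{\ell_0}\ge\min_iC_i$, since otherwise $G$ also belongs to $\GG_{\ell_0+1}$.

This set has a defect. In the first case, if $\hat S$ met $G$, it would do so above class $L$, in a set $P^{L+1}\subseteq G$. Since $A_{L+1}=0$, both $S$ and $S'$ would meet $P^{L+1}$, which would be a bad set of higher class. In the second case, if $\hat S'$ did not contain $G$, it would miss a unit of some $P^{L+1}\subseteq G$. Then neither $S'$ nor $S$ would contain $P^{L+1}$, which again would be bad. Thus $d_{\ell_0}\ge1$, and the left side of~\eqref{eq:key} is at least $(5\Lambda-4\Lambda)2^{\ell_0}>2\eta$. Hence there are no bad sets.

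By (V) with $p=p'$, each port $P$ is visible at its smallest class. Its nonempty sets $P^\ell$ and its tree nodes therefore all belong to $\bigcup_\ell\GG_\ell$. Each of these sets is a singleton or a disjoint union of two smaller ones. We show by induction that each of them contains a unit that lies in every critical set meeting it. Let $G=G_1\cup G_2$ be such a union. Either all critical sets that meet $G$ meet $G_1$, or all meet $G_2$, since otherwise $G$ is bad for some pair. The unit obtained for that part serves for $G$. Taking $G=P$ gives the representative of a discharge port. The same argument with complements gives that of a charge port.

\paragraph*{Property (ii)}
On critical sets, the indicator of $i_p\in S$ equals $\some_{P_p}(S)$ for a discharge port and $\all_{P_p}(S)$ for a charge port. Suppose that (ii) fails, and let $\ell_0$ be the smallest class in $P_p\cup P_{p'}$. By (V), the two indicators are tests of every class $\ell\in[\ell_0-\mu,\ell_0]$. One is counted in $A_\ell$ and the other in $B_\ell$. For these classes, $A_\ell\ge u_\ell+1$ and $B_\ell\ge1$. The left side of~\eqref{eq:key} is then at least
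\[
2\cdot2^{\ell_0}-2\Lambda2^{\ell_0-\mu}\ge2^{\ell_0}>2\eta,
\]
a contradiction. \hfill\IEEEQEDhere

\end{document}
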